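# A Sharp Consistency Threshold for Randomly Partitioned Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate support vector machine (SVM) is trained on the feature-space centers of same-label clusters of the data. We ask what it learns when the clusters are formed at random, and find that it obeys a law of Erdős–Rényi type. Let $n$ be the sample size and $m\ge2$ the cluster size. For large clusters, the approximate SVM converges to the maximum-margin separator of two Kullback–Leibler balls around the class distributions. The radius of the balls is explicit and grows as $m$ decreases. Once it reaches the Chernoff information, the rescaled output converges instead to the log-likelihood ratio. For a universal kernel and balanced, overlapping classes, we deduce that random blocks of equal size give a consistent classifier if and only if $m\to\infty$ and $m=o(\ln n)$. If each datum picks its cluster independently, the condition becomes $m\to\infty$ and $m\le(1+o(1))\ln n$. Outside these windows no regularization coefficient restores consistency, even one chosen by an oracle.

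**Keywords:** Support Vector Machines, Random Partitions, Consistency, Large Deviations

## 1 Introduction

Training an SVM on a large dataset is expensive, and a common remedy is to train on fewer points. One class of methods keeps a random subsample. With a universal kernel and suitable regularization, the resulting classifier is consistent as soon as the subsample size tends to infinity, however slowly [13].

A second class of methods partitions the data into same-label clusters and trains on the weighted cluster centers. Cao and Boley [5] studied this algorithm, $\mathcal A_{\rm approx}$, for arbitrary partitions. They expressly included completely random partitions, which they likened to random sampling. Feature-space averaging of same-class examples has also been proposed for neuroscience data [14]. The available guarantees do not say what is learned from a random partition. The bound in [5] compares the test error with the training loss, without showing that either is near optimal. Guarantees for representatives that depend on the cluster diameters, such as [6], need small diameters, and random clusters do not have them.

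The goal of this paper is to identify the classifier that $\mathcal A_{\rm approx}$ learns from a random partition. Almost all centers of large random clusters lie near the two class means, so the support vectors are the rare centers that deviate from them. This leads to three results.

- With large clusters, the approximate SVM converges to the maximum-margin separator of two Kullback–Leibler balls (Theorem 3.1).
- With clusters that grow, but at most at a critical logarithmic rate, it estimates the log-likelihood ratio up to scale (Theorem 3.2).
- Consistency holds in a window of cluster sizes that we determine exactly (Theorem 3.3). Every constant size $m\ge2$ fails, size $\sqrt{\ln n}$ succeeds, and size $2\ln n$ fails again.

Random partitioning can therefore shrink the training problem by at most a logarithmic factor, whereas random sampling can shrink it by any factor $o(n)$.

Section 2 describes the algorithm and the two random schemes. Section 3 proves the theorems, section 4 discusses them and related work, and section 5 concludes.

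## 2 Approximate Support Vector Machines with Random Partitions

Let $\mathcal X$ be a compact metric space and $K$ a fixed continuous kernel on it, with reproducing kernel Hilbert space $\mathbb H$. Put $\phi(x)=K(x,\cdot)$ and $\chi=\max_x\|\phi(x)\|$. The kernel is *universal* if $\mathbb H$ is uniformly dense in the continuous functions; the Gaussian kernel is an example. For a measure $Q$ we write $Qf=\int f\,dQ$ and $\mu(Q)=\int\phi\,dQ$, so that $Qf=\langle f,\mu(Q)\rangle$ for $f\in\mathbb H$.

The dataset $\mathcal D$ consists of $n$ independent draws from a distribution $\mathbb P$ on $\mathcal X\times\{\pm1\}$ under which both labels have positive probability. Let $P_y$ be the law of $x$ given the label $y$, and $N_y$ the number of data with label $y$. A function $f$ predicts $1$ where $f>0$ and $-1$ elsewhere. Its error rate is $\operatorname{err}(f)$, and the Bayes error is $\operatorname{err}^*$.

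Suppose $\mathcal D$ is partitioned into same-label clusters, the $j$-th having label $y_j$, size $n_j$ and empirical distribution $\hat P_j$ on $\mathcal X$. As in [5], the *approximate SVM* $\tilde f$ is the minimizer over $\mathbb H$ of

$$R(f)=R_{\rm emp}(f)+\lambda\|f\|^2,\qquad R_{\rm emp}(f)=\sum_j\frac{n_j}{n}\,\bigl(1-y_j\hat P_jf\bigr)_+ . \tag{2.1}$$

With $z_j=y_j\mu(\hat P_j)$, the optimality condition is

$$2\lambda\tilde f=\sum_j\frac{n_j}{n}\,\alpha_jz_j, \tag{2.2}$$

where $\alpha_j\in[0,1]$, $\alpha_j=1$ if $\langle\tilde f,z_j\rangle<1$, and $\alpha_j=0$ if $\langle\tilde f,z_j\rangle>1$. If several vectors $\alpha$ qualify, we take the one of least Euclidean norm.

> **Algorithm 1** $\mathcal A_{\rm approx}$ with a random partition
>
> **Require:** dataset $\mathcal D$, integer $m$, kernel $K$, coefficient $\lambda>0$.
>
> 1. For each label $y$, set $k_y=\max(1,\lfloor N_y/m\rfloor)$ and partition class $y$ by one of two schemes.
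>    - **Block scheme:** shuffle the class and cut it into $k_y$ blocks of size $m$, the last block absorbing the remainder.
>    - **Independent scheme:** send each datum to one of $k_y$ boxes, uniformly and independently, and discard the empty boxes.
> 2. **return** the minimizer $\tilde f$ of (2.1).

Both $m$ and $\lambda$ may depend on $n$. We assume throughout that $2\le m=o(n)$, and write $k=n/m$ for the nominal number of clusters. The two schemes are distinguished by the function

$$\psi(r)=r\quad\text{(block scheme)},\qquad \psi(r)=1-e^{-r}\quad\text{(independent scheme)}.$$

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Remark 2.1.** Let $\mathcal G$ be the $\sigma$-field generated by the labels and the partition. Given $\mathcal G$, the clusters are independent, and the $j$-th is an i.i.d. sample of size $n_j$ from $P_{y_j}$. Define $L_{y,d}(f)=\mathbb E(1-y\hat Pf)_+$, where $\hat P$ is the empirical distribution of $d$ fresh draws from $P_y$. For fixed $f$,

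$$L(f):=\sum_j\frac{n_j}{n}L_{y_j,n_j}(f)=\mathbb E[R_{\rm emp}(f)\mid\mathcal G].$$

## 3 Asymptotic Performance of the Approximate SVM

### 3.1 Large Deviations of the Representatives

A cluster of size $d$ makes a deviation of relative entropy $r$ with probability about $e^{-rd}$. The relevant statistic of the partition is therefore

$$S_y(r,M)=\sum_{j:\ y_j=y,\ n_j>M}e^{-rn_j}.$$

**Lemma 3.1.** *W.h.p. $\max_jn_j\le4m+2\ln n$. If $m\to\infty$, the following also hold for each $r>0$ and each label $y$.*

*(a) $S_y(r,0)=O_P(ke^{-m\psi(r)})$. Consequently $\sum_jn_je^{-r'n_j}=O_P(ke^{-m\psi(r)})$ for every $r'>r$.*

*(b) If $\psi(r)<\liminf(\ln k)/m$, then for all fixed $M$ and $\varepsilon>0$, w.h.p. $S_y(r,M)\ge ke^{-m(\psi(r)+\varepsilon)}$.*

*Proof.* Condition on the labels. We may assume that $N_y/n$ is bounded away from zero. Then $k_y\le k$, $k_y$ is of order $k$, and $m\le N_y/k_y=m(1+o(1))$. In the block scheme all sizes lie in $[m,2m)$ and all but one per class equal $m$, which gives every claim.

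In the independent scheme each box satisfies $\mathbb Ee^{n_j}\le e^{(e-1)N_y/k_y}\le e^{4m}$. Markov's inequality and a union bound give the first claim.

Let $Y(r)=\sum e^{-rn_j}$, summed over all $k_y$ boxes of class $y$, including the empty ones. Then

$$\mathbb EY(r)=k_y\bigl(1-\psi(r)/k_y\bigr)^{N_y}.$$

This is at most $ke^{-m\psi(r)}$, which proves (a). It also equals $ke^{-m(\psi(r)+o(1))}$, which tends to infinity under the hypothesis of (b). For two distinct boxes,

$$\mathbb Ee^{-r(n_1+n_2)}=\bigl(1-2\psi(r)/k_y\bigr)^{N_y}\le\bigl(\mathbb Ee^{-rn_1}\bigr)^2 .$$

Hence $\operatorname{Var}Y(r)\le\mathbb EY(r)$, and $Y(r)/\mathbb EY(r)\to1$ in probability. The boxes of size at most $M$ contribute at most $e^MY(r+1)$, whose mean is $o(\mathbb EY(r))$. This proves (b). ■

We now define the limiting objects. The facts we need about the Kullback–Leibler divergence are collected in the Appendix. For $r\ge0$ let

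$$B_y(r)=\{Q:\ \mathrm{KL}(Q\|P_y)\le r\}.$$

**Definition 3.1.** *A function $f\in\mathbb H$ is $r$-separating if $yQf\ge1$ for both labels $y$ and all $Q\in B_y(r)$. Let $A(r)$ be the closed convex hull of the corresponding points $y\mu(Q)$. Let $\zeta_r$ be its point of least norm, and $\gamma(r)=\|\zeta_r\|$. If $\gamma(r)>0$, put $f_r=\zeta_r/\gamma(r)^2$.*

By the projection theorem, an $r$-separating function exists exactly when $\gamma(r)>0$. In that case $f_r$ is the one of least norm, and $\|f_r\|=1/\gamma(r)$. Thus $f_r$ is the hard-margin SVM of the two balls, and $f_0$ is the hard-margin SVM of the two class means.

We say that the classes *overlap* if $P_+$ and $P_-$ have the same null sets, that is, if $0<\mathbb P(y=1\mid x)<1$ almost surely. For overlapping classes with $P_+\ne P_-$, the log-likelihood ratio and the Chernoff information [7] are

$$g=\ln\frac{dP_+}{dP_-},\qquad C=-\ln\min_{0\le s\le1}P_-e^{sg}.$$

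The function being minimized is continuous, strictly convex and equal to $1$ at both endpoints. Its minimizer $s$ is therefore interior, and $0<C<\infty$. Put $s_-=s$ and $s_+=1-s$. There is a single probability measure $Q_*$ satisfying

$$\ln\frac{dQ_*}{dP_y}=C-ys_yg\quad(y=\pm1),\qquad Q_*g=0, \tag{3.1}$$

where the last identity is the first-order condition at $s$.

**Lemma 3.2.** *(a) The function $\gamma$ is nonincreasing and continuous on $[0,\infty)$.*

*(b) If $f$ is $r$-separating and $\hat P$ is the empirical distribution of $d$ draws from $P_y$, then $\Pr(y\hat Pf<1)\le e^{-rd}$.*

*(c) If $K$ is universal and the classes overlap with $P_+\ne P_-$, then $\gamma(r)>0$ if and only if $r<C$.*

*Proof.* (a) Monotonicity is clear. Let $r<r'$, $t=r/r'$ and $Q\in B_y(r')$. By Property I, $Q'=tQ+(1-t)P_y$ lies in $B_y(r)$. By Property II,

$$\|\mu(Q)-\mu(Q')\|\le(1-t)\chi\sqrt{2r'}\le\chi\sqrt{2(r'-r)}.$$

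The same bound follows for $\gamma(r)-\gamma(r')$.

(b) We use Csiszár's argument [8]. Suppose the event $E=\{y\hat Pf<1\}$ has positive probability, and let $Q$ be the law of one draw conditioned on $E$. By symmetry $yQf<1$, so $\mathrm{KL}(Q\|P_y)>r$. Property IV gives $-\ln\Pr(E)\ge d\,\mathrm{KL}(Q\|P_y)>rd$.

(c) By (3.1), $\mathrm{KL}(Q_*\|P_y)=C$ for both labels. Hence $A(C)$ contains $\pm\mu(Q_*)$, and $\gamma(C)=0$.

Now let $r<C$. By (3.1), $P_ye^{-ys_yg}=e^{-C}$. Truncate $g$, approximate the truncation boundedly in $L^1(P_++P_-)$ by a continuous function, and approximate that uniformly from $\mathbb H$. By dominated convergence, this yields $f\in\mathbb H$ with $P_ye^{-ys_yf}<e^{-r}$ for both labels. For $Q\in B_y(r)$, Property III gives

$$ys_yQf\ge-r-\ln P_ye^{-ys_yf}>0 .$$

The lower bound does not depend on $Q$, so a multiple of $f$ is $r$-separating. ■

### 3.2 Below the Chernoff Information

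A rare center affects $\tilde f$ only if it occurs among the $k$ clusters, and only if its total weight can compete with $\lambda$. Both constraints are captured by

$$T=\min(k,1/\lambda).$$

**Theorem 3.1.** *Suppose that $m\to\infty$, $\lambda\to0$ and $(\ln T)/m\to\psi(\rho)$, where $\rho\ge0$ and $\gamma(\rho)>0$. Then $\|\tilde f-f_\rho\|\to0$ in probability.*

*Proof.* Put $c_j=\min(1,n_j/(n\lambda))$, and note that $T/n\le c_j\le n_jT/k$.

*Upper bound on the norm.* Fix $\rho<r<r'$ with $\gamma(r')>0$, which is possible by Lemma 3.2(a). Let $u=f_{r'}$ and

$$V=\sum_jc_j\,\mathbb I\{y_j\hat P_ju<1\}.$$

By Lemmas 3.2(b) and 3.1(a),

$$\mathbb E[V\mid\mathcal G]\le\frac Tk\sum_jn_je^{-r'n_j}=O_P\bigl(Te^{-m\psi(r)}\bigr)=o_P(1).$$

So $V\to0$ in probability. When $V<1$, every cluster counted in $V$ has $c_j=n_j/(n\lambda)$, and therefore $R_{\rm emp}(u)\le\lambda(1+\|u\|_\infty)V$. Using $R(\tilde f)\le R(u)$ and then letting $r'\downarrow\rho$, we obtain

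$$R_{\rm emp}(\tilde f)/\lambda+\|\tilde f\|^2\le\|f_\rho\|^2+o_P(1). \tag{3.2}$$

*Lower bound on the margin.* We claim that for each label $y$ and each fixed $Q\in B_y(\rho)$,

$$yQ\tilde f\ge1-o_P(1). \tag{3.3}$$

If $\rho=0$, then $Q=P_y$. Let $\bar P$ be the empirical distribution of the whole class $y$. Jensen's inequality and (3.2) give

$$(N_y/n)(1-y\bar P\tilde f)\le R_{\rm emp}(\tilde f)=o_P(1).$$

Since $\mu(\bar P)\to\mu(P_y)$ in probability and $\|\tilde f\|=O_P(1)$, (3.3) follows.

If $\rho>0$, mixing $Q$ with a small amount of $P_y$ moves $\mu(Q)$ arbitrarily little. We may therefore assume that $\mathrm{KL}(Q\|P_y)<r_0<r<\rho$. Fix $\varepsilon>0$, and call a sample *close* if $\|\mu(\hat P)-\mu(Q)\|\le\varepsilon$.

By the law of large numbers, a sample of size $d$ from $Q$ is close and satisfies $\sum_i\ln\frac{dQ}{dP_y}(x_i)\le r_0d$ with probability tending to one. Hence there is an $M$ such that, for $d>M$, a sample of size $d$ from $P_y$ is close with probability at least $\frac12e^{-r_0d}\ge e^{-rd}$.

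Let $W$ be the sum of $c_j$ over the close clusters of class $y$. Since $\psi(r)<\psi(\rho)\le\liminf(\ln k)/m$, Lemma 3.1(b) shows that

$$\mathbb E[W\mid\mathcal G]\ge\frac T{mk}\,S_y(r,M)\to\infty\quad\text{in probability}.$$

Also $\operatorname{Var}(W\mid\mathcal G)\le\mathbb E[W\mid\mathcal G]$, because $c_j\le1$. Thus $W\to\infty$ in probability. On the other hand,

$$W\cdot\bigl(1-yQ\tilde f-\varepsilon\|\tilde f\|\bigr)_+\le R_{\rm emp}(\tilde f)/\lambda=O_P(1).$$

Since $\varepsilon$ is arbitrary, (3.3) follows.

*Convergence.* Approximate $\zeta_\rho$ by finite convex combinations of points $y\mu(Q)$. Then (3.3) and $\|\tilde f\|=O_P(1)$ give $\langle\tilde f,\zeta_\rho\rangle\ge1-o_P(1)$. Equivalently, $\langle\tilde f,f_\rho\rangle\ge\|f_\rho\|^2-o_P(1)$. Together with (3.2), this gives $\|\tilde f-f_\rho\|^2\le o_P(1)$. ■

### 3.3 At and Above the Chernoff Information

In this subsection $K$ is universal and the classes overlap, with $P_+\ne P_-$. At radius $C$ the two balls meet, so the norm bound (3.2) is no longer available. We replace it by two lemmas that need no control of $\|\tilde f\|$. The first is a weighted form of the multiplicative stability bounds of Zhang [15]; see also [2].

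**Lemma 3.3.** *For every $u\in\mathbb H$,*

$$\mathbb E[L(\tilde f)\mid\mathcal G]\le\Bigl(1+\frac{2\chi^2\max_jn_j}{n\lambda}\Bigr)\bigl(L(u)+\lambda\|u\|^2\bigr).$$

*Proof.* All expectations are conditional on $\mathcal G$. Put $p_j=n_j/n$. Replace $z_j$ by an independent copy $z_j'$, and let $f',\alpha'$ be the new solution of (2.2). For $i\ne j$ we have $(\alpha_i-\alpha_i')\langle z_i,\tilde f-f'\rangle\le0$. Subtracting the two optimality conditions and pairing with $\tilde f-f'$ therefore gives

$$2\lambda\|\tilde f-f'\|\le\chi p_j(\alpha_j+\alpha_j').$$

The function $f'$ is independent of $z_j$, and $(f',\alpha_j')$ has the same law as $(\tilde f,\alpha_j)$. Hence

$$\mathbb EL_{y_j,n_j}(\tilde f)=\mathbb E(1-\langle f',z_j\rangle)_+\le\mathbb E(1-\langle\tilde f,z_j\rangle)_++\frac{\chi^2p_j}{\lambda}\,\mathbb E\alpha_j .$$

Multiply by $p_j$ and sum over $j$. By (2.2),

$$\sum_jp_j\alpha_j=R_{\rm emp}(\tilde f)+2\lambda\|\tilde f\|^2\le2R(\tilde f).$$

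Finally, $\mathbb ER(\tilde f)\le\mathbb ER(u)=L(u)+\lambda\|u\|^2$. ■

The second lemma says that a function whose cluster loss nearly attains the Chernoff exponent is nearly a multiple of $g$. Its constants do not depend on the function or on any bound for it.

**Lemma 3.4.** *For every $\eta\in(0,1)$ there are $r\in(0,C)$ and $M$ with the following property. Let $f$ be bounded and measurable, and suppose that for each label $y$ there is a size $d_y>M$ with $L_{y,d_y}(f)\le e^{-rd_y}$. Then*

$$\inf_{\theta>0}Q_*\min(1,|\theta f-g|)\le4\eta .$$

*Proof.* Let $t=\eta\min(s_+,s_-)/16$, and take $r\in(0,C)$ with $r\ge C-t^2$. Let $\bar Q$ be $Q_*$ conditioned on $\{|g|\le\Gamma\}$, where $\Gamma$ is so large that

$$-\ln Q_*(|g|\le\Gamma)\le t^2\qquad\text{and}\qquad|\bar Qg|\le t^2 .$$

Put $\varepsilon=\eta/(1+\Gamma)$ and $\beta=t\varepsilon/6$. We first show that, for a suitable $M$,

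$$|h|\le1\ \text{ and }\ \bar Q(hg)\ge\eta\quad\Longrightarrow\quad\bar Q(hf)>-\tfrac\varepsilon2\,\bar Q|f|. \tag{3.4}$$

Given such an $h$, define $Z_y=1+yt\bar Qh$ and $dQ_y=(1+yth)\,d\bar Q/Z_y$. Then $Z_y\in[\frac12,\frac32]$ and $dQ_y/d\bar Q\in[\frac13,3]$. Property II gives $\mathrm{KL}(Q_y\|\bar Q)\le4t^2$. Moreover,

$$yQ_yg=\frac{y\bar Qg+t\bar Q(hg)}{Z_y}\ge\frac{t\eta-t^2}{3/2}\ge\frac{t\eta}2 .$$

By (3.1) and the choice of $t$,

$$\mathrm{KL}(Q_y\|P_y)\le4t^2+t^2+C-s_yt\eta/2\le C-3t^2 .$$

Let $d=d_y$, draw $x_1,\dots,x_d$ independently from $Q_y$, and consider the event

$$E=\Bigl\{\sum_i\ln\tfrac{dQ_y}{dP_y}(x_i)\le d(C-2t^2)\Bigr\}.$$

The summands have mean at most $C-3t^2$ and are bounded by a constant independent of $h$. By Chebyshev's inequality we can choose $M$, independently of $h$ and $f$, so that $d>M$ implies both $\Pr(E^c\mid x_1)\le\beta$ almost surely and $e^{-dt^2}+\beta<1$. Changing measure on $E$ and using symmetry on $E^c$,

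$$\begin{aligned}1-yQ_yf&=\mathbb E\bigl[(1-y\hat Pf)\mathbb I_E\bigr]+\mathbb E\bigl[(1-yf(x_1))\mathbb I_{E^c}\bigr]\\&\le e^{d(C-2t^2)}L_{y,d}(f)+\beta\bigl(1+3\bar Q|f|\bigr)\\&<1+3\beta\,\bar Q|f| .\end{aligned}$$

Thus $yQ_yf>-3\beta\bar Q|f|$. Multiply by $Z_y$ and add over the two labels. The terms $\pm\bar Qf$ cancel and $Z_++Z_-=2$, which leaves $2t\bar Q(hf)>-6\beta\bar Q|f|$. This is (3.4).

Suppose now that the $L^1(\bar Q)$ distance from $g$ to the ray $\{\theta f:\theta\ge0\}$ exceeds $3\eta$. By the Hahn–Banach theorem there is an $h_0$ with $|h_0|\le1$, $\bar Q(h_0g)\ge3\eta$ and $\bar Q(h_0f)\le0$. The function $h=(h_0-\varepsilon\operatorname{sign}f)/2$ satisfies $|h|\le1$ and

$$\bar Q(hg)\ge\frac{3\eta-\varepsilon\Gamma}2\ge\eta,\qquad\bar Q(hf)\le-\frac\varepsilon2\,\bar Q|f| .$$

This contradicts (3.4), so the distance is at most $3\eta$. Since $Q_*(|g|>\Gamma)\le t^2\le\eta$, the lemma follows. ■

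Together, the two lemmas identify the limit in the second phase.

**Theorem 3.2.** *Let $K$ be universal and let the classes overlap, with $P_+\neq P_-$. Suppose that $m\to\infty$, $\lambda\ge(\ln n)/n$, and*

$$\liminf\frac{\ln(1/\lambda)}m\ge\psi(C).$$

*Then there are random scalars $\theta_n>0$ such that $\int\min(1,|\theta_n\tilde f-g|)\,d\mathbb P\to0$ in probability.*

*Proof.* The hypotheses force $m=O(\ln n)$. By Lemma 3.1, the prefactor in Lemma 3.3 is then $O_P(1)$. Also $k$ is at least a constant multiple of $1/\lambda$, so $\liminf(\ln k)/m\ge\psi(C)$.

Fix $\eta$, take $r$ and $M$ from Lemma 3.4, and choose $r<r_1<r_2<C$. By Lemma 3.2, the function $u=f_{r_2}$ exists and satisfies $L_{y,d}(u)\le(1+\|u\|_\infty)e^{-r_2d}$. Lemma 3.1(a) gives $L(u)=O_P(e^{-m\psi(r_1)})$, and eventually $\lambda\le e^{-m\psi(r_1)}$. By Lemma 3.3 and Markov's inequality,

$$L(\tilde f)=O_P\bigl(e^{-m\psi(r_1)}\bigr). \tag{3.5}$$

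Suppose that for some label $y$ we have $L_{y,d}(\tilde f)>e^{-rd}$ for all $d>M$. Then $L(\tilde f)\ge S_y(r,M)/n$. By Lemma 3.1(b), for each fixed $\varepsilon>0$ the right side is w.h.p. at least $e^{-m(\psi(r)+\varepsilon)}/m$. Taking $\varepsilon<\psi(r_1)-\psi(r)$ and comparing with (3.5), we see that the supposition has probability tending to zero.

Hence Lemma 3.4 applies to $\tilde f$ w.h.p. Since $\eta$ is arbitrary, the conclusion holds with $Q_*$ in place of $\mathbb P$. It transfers to $\mathbb P$ because the law of $x$ is absolutely continuous with respect to $Q_*$. ■

### 3.4 The Consistency Window

Assume now that $K$ is universal and that $\mathcal X$ has no isolated points. Fix two distinct points $a,c$ with $K(a,a)\ge K(c,c)$. By universality $\phi(a)$ and $\phi(c)$ are linearly independent, so

$$\Delta=K(a,a)-|K(a,c)|>0 .$$

Our counterexamples use a third point $b$ near $a$. We call $\mathbb P$ *balanced* if both labels have probability $\frac12$.

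**Lemma 3.5.** *For every $B>0$ there is a neighborhood $U$ of $a$ with the following property. Let $b\in U\setminus\{a,c\}$, and let $\mathbb P$ be balanced and supported on $\{a,b,c\}$, with $P_+(c)\le\frac18$ and $P_-(c)\ge\frac12$. Then w.h.p., simultaneously for all same-label partitions and all $\lambda>0$,*

$$\|\tilde f\|\le B\quad\Longrightarrow\quad\tilde f(b)>0\ \text{ or }\ \tilde f(c)>0 .$$

*Proof.* Choose $U$ so that $\delta=\|\phi(a)-\phi(b)\|$ satisfies $B\delta<1$ and $16\chi\delta<\Delta$. Suppose that $\|\tilde f\|\le B$ and $\tilde f(b),\tilde f(c)\le0$. Then $\tilde f(a)<1$, so every positive cluster has $\alpha_j=1$.

Collect (2.2) as $2\lambda\tilde f=v_a\phi(a)+v_b\phi(b)+v_c\phi(c)$, where $|v_a|+|v_b|+|v_c|\le1$. Each positive datum contributes $1/n$ to the coefficient of its location, and each negative datum contributes a number in $[-1/n,0]$. Put $D=(P_-(c)-P_+(c))/2\ge\frac3{16}$. Up to $o_P(1)$ terms that depend only on the sample frequencies,

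$$v_a+v_b\ge D,\qquad-D\le v_c\le P_+(c)/2\le D .$$

Evaluating at $b$ gives

$$2\lambda\tilde f(b)\ge(v_a+v_b)K(a,a)-|v_c|\,|K(a,c)|-2\chi\delta\ge D\Delta-\Delta/8-o_P(1).$$

The right side is positive w.h.p., contradicting $\tilde f(b)\le0$. ■

We can now prove the main result. Write $\tilde f_\lambda$ for the output with coefficient $\lambda$, and consider the condition

$$m\to\infty\quad\text{and}\quad\limsup\frac m{\ln n}\le\begin{cases}0&\text{(block scheme)},\\1&\text{(independent scheme)}.\end{cases} \tag{3.6}$$

**Theorem 3.3.** *Let $K$ be a universal kernel on a compact metric space without isolated points, and let $2\le m=o(n)$.*

*(i) If (3.6) holds and $\lambda=(\ln n)/n$, then $\operatorname{err}(\tilde f_\lambda)\to\operatorname{err}^*$ in probability for every balanced distribution with overlapping classes.*

*(ii) If (3.6) fails, there are a balanced distribution with overlapping classes, supported on three points, and a constant $\kappa>0$ such that, along a subsequence of $n$, w.h.p.*

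$$\inf_{\lambda>0}\operatorname{err}(\tilde f_\lambda)\ge\operatorname{err}^*+\kappa .$$

*Proof.* (i) The case $P_+=P_-$ is trivial. Otherwise (3.6) gives $\liminf\ln(1/\lambda)/m\ge\sup\psi>\psi(C)$, so Theorem 3.2 applies. For balanced classes, the excess error is the integral of $\tanh(|g|/2)$ over the set where $\tilde f$ and $g$ predict differently. On that set $\tanh(|g|/2)\le\min(1,|\theta_n\tilde f-g|)$, which proves (i).

(ii) We write measures as vectors indexed by $(a,b,c)$. In both constructions below, $P_-(b)>P_+(b)$ and $P_-(c)>P_+(c)$. It therefore suffices to show that w.h.p. every $\tilde f_\lambda$ is positive at $b$ or at $c$. After passing to a subsequence, one of two cases holds.

**Case 1: $m\to\infty$ and $ke^{-m\psi(r)}\to0$ for some $r>0$.** This covers $m\ge\xi\ln n$ in the block scheme and $m\ge(1+\xi)\ln n$ in the independent scheme, for any fixed $\xi>0$.

Take $u\in\mathbb H$ with $u(a)=4$ and $u(c)=-4$. Choose $b$ as in Lemma 3.5 for $B=\|u\|$, and so that $|u(b)|\le5$. Let

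$$P_+=(1-2\varepsilon,\ \varepsilon,\ \varepsilon),\qquad P_-=(\varepsilon,\ 2\varepsilon,\ 1-3\varepsilon),$$

where $0<\varepsilon\le\frac18$ and $2(3\varepsilon)^{1/4}\le e^{-r}$.

Call a cluster *bad* if more than a quarter of its points differ from the most likely point of its class. A cluster of size $d$ is bad with probability at most $2^d(3\varepsilon)^{d/4}\le e^{-rd}$. By Lemma 3.1(a), w.h.p. no cluster is bad. Then $y_j\hat P_ju\ge3-\frac54>1$ for all $j$, so $R_{\rm emp}(u)=0$. Hence $\|\tilde f_\lambda\|\le B$ for every $\lambda$, and Lemma 3.5 finishes this case.

**Case 2: $m\ge2$ is constant.** The fraction of each class lying in clusters of size $d$ converges in probability to a number $\omega_d$, and $\sum_d\omega_d=1$. In the block scheme $\omega_m=1$. In the independent scheme, the Poisson limit for occupancy counts gives $\omega_d=e^{-m}m^{d-1}/(d-1)!$. In both schemes

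$$\sigma=\sum_d\omega_d2^{-d}\in(0,\tfrac12).$$

Put $p=(\sigma+\frac12)q$, where $q\in(0,\frac12)$ is so small that

$$\sum_d\omega_d(1-p)^d>1-\sigma(1-2q). \tag{3.7}$$

Then $2\sigma q<p<q$. Let $\tau=(p-2\sigma q)/40$, and make the following choices in order.

1. Choose $J$ with $\sum_{d>J}\omega_d\le\tau$.
2. Choose $u\in\mathbb H$ with $u(a)=1$ and $u(c)=-3J$, and put $\lambda_0=\tau/\|u\|^2$.
3. Choose $b$ as in Lemma 3.5 for $B=\lambda_0^{-1/2}$, and so that $|u(b)-1|\le\tau$.

For a sufficiently small $\varepsilon\in(0,\tau/(3J+1))$, let

$$P_+=(1-p-\varepsilon,\ p,\ \varepsilon),\qquad P_-=(\tfrac12-q,\ q,\ \tfrac12).$$

For $\lambda\ge\lambda_0$ we have $\lambda\|\tilde f_\lambda\|^2\le R(0)=1$, so Lemma 3.5 applies. It remains to treat $\lambda<\lambda_0$. All limits below follow from Chebyshev's inequality given $\mathcal G$, since the clusters are independent and $\max_jn_j/n\to0$ in probability.

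We first bound the loss of $u$. By Jensen's inequality, $L_{+,d}(u)\le\tau+(3J+1)\varepsilon\le2\tau$. A negative cluster of size $d\le J$ that contains $c$ has $\hat Pu\le(2(d-1)-3J)/d\le-1$, and so has no loss. Thus $L_{-,d}(u)\le(2+\tau)2^{-d}$ for $d\le J$, while $L_{-,d}(u)\le3$ for all $d$. It follows that $R_{\rm emp}(u)\le\sigma+3\tau+o_P(1)$, and hence

$$\sup_{\lambda<\lambda_0}R_{\rm emp}(\tilde f_\lambda)\le\sigma+4\tau+o_P(1). \tag{3.8}$$

We next bound from below the loss of any $f$ with $f(b)\le0$. Define three measures by summing $(2n_j/n)\hat P_j$ over disjoint families of clusters:

- $\nu_-$, over the negative clusters that avoid $c$;
- $\nu_0$, over the positive clusters that contain only $a$;
- $\nu_1$, over the positive clusters that contain $b$ and avoid $c$.

In probability,

$$\nu_-\to\bigl(\sigma(1-2q),\,2\sigma q,\,0\bigr),\qquad\nu_0(a)\to\sum_d\omega_d(1-p-\varepsilon)^d,\qquad\nu_1(b)\to p\sum_d\omega_d(1-\varepsilon)^{d-1}.$$

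Also $\nu_0(a)+\nu_1(a)\le1+o_P(1)$. By (3.7) and $\sigma<\frac12$, for small $\varepsilon$ we have w.h.p.

$$\nu_1(a)\le\nu_-(a)\le\nu_0(a),\qquad\nu_1(b)-\nu_-(b)\ge20\tau .$$

Choose $\alpha\in[0,1]$ with $\nu_1(a)+\alpha\nu_0(a)=\nu_-(a)$. This choice makes $f(a)$ cancel in the following bound, which holds for every $f$:

$$\begin{aligned}2R_{\rm emp}(f)&\ge\nu_-(1+f)+\nu_1(1-f)+\alpha\nu_0(1-f)\\&=2\nu_-(\mathcal X)+\bigl(\nu_1(b)-\nu_-(b)\bigr)\bigl(1-f(b)\bigr).\end{aligned} \tag{3.9}$$

Hence $f(b)\le0$ implies $R_{\rm emp}(f)\ge\sigma+10\tau-o_P(1)$, uniformly in $f$. By (3.8), w.h.p. $\tilde f_\lambda(b)>0$ for all $\lambda<\lambda_0$. ■

**Remark 3.1.** The overlap assumption cannot be dropped from part (i). Use the block scheme under (3.6) with $\lambda=(\ln n)/n$, and let $P_+=(1-\frac q2,\frac q2,0)$ and $P_-=(\frac12-q,q,\frac12)$. Each possible composition of a size-$m$ cluster is expected to occur $n^{1-o(1)}$ times, so all $O(m^2)$ counts are asymptotic to their means. In particular $2^m\nu_-\to(1-2q,2q,0)$.

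For small $q$, the positive size-$m$ clusters with exactly $\lceil3qm\rceil$ copies of $b$ have total weight much larger than $2^{-m}$. Scale their measure down so that its mass at $a$ is $\nu_-(a)$, and use it as $\nu_1$ in (3.9), with $\alpha=0$. This gives, w.h.p., $R_{\rm emp}(f)\ge\nu_-(\mathcal X)+q2^{-m-2}$ whenever $f(b)\le0$.

The least-norm function with values $(1,1,-4m)$ has objective $\nu_-(\mathcal X)+O(\lambda m^2)$, which is smaller. So w.h.p. $\tilde f(b)>0$, although the Bayes label of $b$ is $-1$.

## 4 Discussions

Take a universal kernel, distinct overlapping classes, $\lambda=(\ln n)/n$ and $m\sim\xi\ln n$. Theorems 3.1 and 3.2 then cover every $\xi>0$, with a transition at $\xi=1/\psi(C)$:

| Cluster size | Limit of $\tilde f$ |
|---|---|
| $m\to\infty$ and $\limsup m/\ln n\le1/\psi(C)$ | the log-likelihood ratio $g$, up to scale |
| $m/\ln n\to\xi>1/\psi(C)$ | $f_\rho$, where $\psi(\rho)=1/\xi$ |
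| $m/\ln n\to\infty$ | $f_0$, the SVM of the two class means |

By the last row, $n/\ln^2n$ random representatives yield asymptotically the same classifier as two. The first row also departs from the exact SVM, whose population target is only the sign of the log-odds [12]. The class priors disappear from all three limits. For unbalanced classes, the first row therefore gives the maximum-likelihood rule, which in general is not the Bayes rule.

These results are compatible with a PAC bound like that of [5], since such a bound permits the training loss and the test error to be suboptimal together. We have not used the stability lemma of [5]. Its proof relies on the inequality $(1-t_1)_+-(1-t_2)_+\le t_2-t_1$, which fails for $t_1=2$ and $t_2=1$. Our Lemma 3.3 replaces a whole cluster of a fixed partition, and does not need that inequality.

Several ingredients have well-known sources. The logarithmic scale is that of the Erdős–Rényi law [9] for the largest average over windows of logarithmic length. The nearest-point description of an SVM is standard [1]. Kanamori, Takeda and Suzuki [11] showed that the exponential loss is dual to margin maximization over Kullback–Leibler uncertainty sets, and the population minimizer of that loss is half the log-odds [10]. In [11] the sets are built into the learning objective. Here they emerge from the ordinary hinge loss, with a radius fixed by $m$, $n$ and $\lambda$. Braca et al. [4] analyze the error exponents of an already trained score summed over many test observations. Lemma 3.4 runs in the opposite direction, from the exponent to the score.

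## 5 Conclusion

We identified what an approximate SVM learns from a random partition, located the transition between its two limits at the Chernoff information, and determined exactly which cluster sizes give consistency for balanced, overlapping classes. Two questions remain open. One is the rate of convergence inside the window (3.6). The other is the limit above the transition when $\lambda$ is much smaller than $(\ln n)/n$, where the prefactor in Lemma 3.3 may be large.

## Appendix: Kullback–Leibler Divergence

For probability measures, $\mathrm{KL}(Q\|P)=Q\ln\frac{dQ}{dP}$ if $Q\ll P$, and $\mathrm{KL}(Q\|P)=\infty$ otherwise. We use the following standard facts; see, for example, [3, Chapter 4].

- **Property I:** $\mathrm{KL}(Q\|P)$ is convex in $Q$, nonnegative, and zero only for $Q=P$.
- **Property II:** $\frac12\|Q-P\|_1^2\le\mathrm{KL}(Q\|P)\le P\bigl(\frac{dQ}{dP}-1\bigr)^2$ for $Q\ll P$.
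- **Property III:** $Qh\le\mathrm{KL}(Q\|P)+\ln Pe^h$ for every bounded measurable $h$.
- **Property IV:** If a probability measure $\nu$ on $\mathcal X^d$ has all marginals equal to $Q$, then $\mathrm{KL}(\nu\|P^{\otimes d})\ge d\,\mathrm{KL}(Q\|P)$. If $\nu$ is $P^{\otimes d}$ conditioned on an event $E$, the left side equals $-\ln P^{\otimes d}(E)$.
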